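\documentclass[envcountsame,envcountsect]{llncs}

\usepackage{mathtools,amssymb}
\usepackage{adjustbox}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LOCAL}{\mathcal{LOCAL}}
\newcommand{\CONGEST}{\mathcal{CONGEST}}
\newcommand{\myparagraph}[1]{\par\smallskip\noindent{\bf #1:~}}

\begin{document}
\title{Fast Distributed Approximation for Max-Cut:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A network can find a nearly maximum cut of its own graph in logarithmic time.
Censor-Hillel, Levy and Shachnai showed that $O(\log n/\eps)$ rounds suffice
for an expected approximation ratio of $1-\eps$, for Max-Cut on bipartite
graphs in the $\CONGEST$ model, and for Max-Cut and Max-Dicut on general
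graphs in the $\LOCAL$ model. We give a short, self-contained proof of this
theorem. We keep the random-delay clustering of Miller, Peng and Xu, but
replace its analysis by a single injection on a finite set, adapted from
Ta-Shma's proof of the Isolation Lemma.

On bipartite graphs, we also remove all computation inside the clusters. Each
vertex sends one bit to its neighbors, once, and outputs the parity of the
round in which it did so.
\end{abstract}

\section{Introduction}
Max-Cut asks for a bipartition of the vertices of a graph that separates the
endpoints of as many edges as possible. In its distributed version the graph
is also the communication network, and every vertex must choose its own side.
Independent coin flips cut half of the edges in expectation. The main result
of Censor-Hillel, Levy and Shachnai~\cite[Section~3]{CLS} is that a
logarithmic number of rounds brings the ratio arbitrarily close to one.

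\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are randomized algorithms that always terminate
within $O(\frac{\log n}{\eps})$ rounds on an $n$-vertex graph, and output a
cut of expected size at least $1-\eps$ times the optimum, for
\begin{enumerate}
\item[(a)] Max-Cut on bipartite graphs, in the $\CONGEST$ model;
\item[(b)] Max-Cut and Max-Dicut on general graphs, in the $\LOCAL$ model.
\end{enumerate}
\end{theorem}

The ratio is in expectation in~\cite{CLS} as well, while the round bound
in~(a) is proved there only with high probability.\footnote{That qualifier
does not extend to the ratio. On a graph with one edge and $n-2$ isolated
vertices, the bipartite algorithm of~\cite{CLS} misses the edge with
probability $(1-e^{-\eps})/2$, for every $n$.} In this paper we prove
Theorem~\ref{thm:main} from scratch.

\subsection{The Challenge}
The natural plan is to split the graph into clusters of small diameter, so that
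an edge rarely joins two clusters, and to solve each cluster separately. The
difficulty lies in the first step. In the decomposition of Miller, Peng and
Xu~\cite{MPX}, the vertices draw exponential shifts, and each vertex joins the
center that is nearest in shifted distance. An edge is split only if the two
best centers are nearly tied, which is unlikely because the exponential
distribution is memoryless.

This argument is cleanest for real, unbounded shifts, whereas a distributed
algorithm has bounded messages and must stop on time. Rounding the shifts
creates ties, and bounding them spoils memorylessness. The proof
in~\cite{CLS} quotes the edge bound and the strong diameter bound
from~\cite{MPX}, and transfers them to the distributed algorithm by showing
that it usually agrees with the ideal process. For part~(a), it then elects a
leader in each cluster, builds a BFS tree, and propagates a 2-coloring.

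\subsection{Our Contribution}
We work throughout with finitely many integer delays, and rely on two
observations.

The first is that \emph{any outcome is one step away from a good one}. Fix an
edge, take a vertex whose broadcast reaches it first, and let this vertex start
two rounds earlier, which is possible unless it starts in round $0$. It now
reaches both endpoints strictly before all others. The change can be undone,
since the modified vertex is recognizable as the sole winner, and it hardly
affects the probability of the outcome. Hence almost all outcomes have a sole
winner. This is the entire probabilistic analysis. It involves no order
statistics, conditioning, integration or ideal process, and the algorithm may
break ties arbitrarily.

The second is that \emph{on a bipartite graph, the clock already holds the
cut}. Broadcasts start only in even rounds, so the round in which a vertex is
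first reached has the parity of its distance from its center. Outputting this
parity makes leaders, trees and even identifiers unnecessary.
Table~\ref{tab} compares the ingredients with those of the closest earlier
proofs.

\begin{table}
\caption{Ingredients of the proofs. The papers \cite{Filtser,FGV} analyze the
decomposition and do not consider Max-Cut.}\label{tab}
\begin{adjustbox}{width=\textwidth}
\begin{tabular}{|l|l|l|l|l|}
\hline
Proof & Shifts & Ties & Bound on splitting an edge & Bipartite cut\\
\hline
\cite{CLS} with \cite{MPX} & real, unbounded & by identifier &
order statistics, ideal process & leader, BFS, coloring\\
\cite{Filtser} & real, bounded & by a fixed order &
conditioning and integration & $-$\\
\cite{FGV} & integer, bounded & by identifier &
memorylessness below a cap & $-$\\
this paper & integer, bounded & arbitrary & one injection &
parity of the round\\
\hline
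\end{tabular}
\end{adjustbox}
\end{table}

\subsection{Background and Related Work}
Distributed decompositions with bounded geometric radii go back to Linial and
Saks~\cite{LS}. Our clustering is the breadth-first search with random starting
times of~\cite{MPX}; see~\cite{Rozhon} for an exposition with integer head
starts. Forster, Gr\"osbacher and de Vos~\cite{FGV} use capped geometric shifts
to make the diameter and the running time independent of the random choices.
In particular, the guarantees in our Theorem~\ref{thm:decomposition} are already
known. Our delay distribution is a discrete analogue of the truncated
exponential one of Filtser~\cite{Filtser}, whose analysis fixes all shifts but
one, integrates, and sums over the possible centers.

The idea of lowering a minimizer to make it unique, and noting that this map is
injective, is due to Ta-Shma~\cite{TaShma}, who applied it to uniform weights
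on a set system. The principle that an exponentially perturbed leader usually
leads by a margin also appears in online learning~\cite{KV}. Charging the loss
of a decomposition to a fixed optimal solution, as we do in
Section~\ref{sec:general}, follows the treatment of independent sets
in~\cite{BHKK}. We are not aware of an earlier use of the injection for graph
decompositions, or of the parity rule for Max-Cut.

Chang and Li~\cite{CL} study $(1-\eps)$-approximations that hold with high
probability, at the cost of a $\log^3(1/\eps)$ factor in the number of $\LOCAL$
rounds, and give lower bounds for Max-Cut. The paper~\cite{CLS} also contains
coloring-based algorithms with ratios $1/2$ and $1/3$. These are independent of
Theorem~\ref{thm:main}, and we do not revisit them.

\section{Preliminaries}
Let $G=(V,E)$ be a graph with $n\ge 2$ vertices. In Max-Cut, a set
$S\subseteq V$ \emph{cuts} the edges that have exactly one endpoint in $S$. In
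Max-Dicut, $G$ is directed and $S$ cuts the edges that go from $S$ to
$V\setminus S$. In both problems, $\OPT$ is the largest number of edges cut by
any set. Neighbors, paths and the distance $\dist$ refer to the underlying
undirected graph, with $\dist=\infty$ between different components.

\myparagraph{Model}
We use the standard synchronous models~\cite{Peleg}. In each round, a vertex
may send a message to each neighbor. Messages have arbitrary size in $\LOCAL$
and $O(\log n)$ bits in $\CONGEST$, and local computation is free. Every vertex
has private randomness, knows $n$ and $\eps$, and has a unique $O(\log n)$-bit
identifier, which we do not distinguish from the vertex itself. The solution
$S$ consists of the vertices that output $1$.

\section{Clustering-Based Algorithms}
We first analyze the decomposition, and then derive the two parts of
Theorem~\ref{thm:main} from it.

\subsection{A Randomized Decomposition by Wake-Up Times}
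Let $\beta=\eps/2$ and
$R=\lceil\log_{1+\beta}(n+1)\rceil=O(\frac{\log n}{\eps})$. Every vertex $v$
independently draws a \emph{delay} $t_v\in\{0,\dots,R-1\}$, with
\[
\Pr[t_v=i]\;=\;p_i\;=\;\frac{\beta(1+\beta)^i}{(1+\beta)^R-1}.
\]
These numbers sum to $1$, and they satisfy
\begin{equation}\label{eq:p}
p_0\le\frac{\beta}{n}
\qquad\text{and}\qquad
p_{i-1}=\frac{p_i}{1+\beta}\quad\text{for }1\le i\le R-1 .
\end{equation}

All vertices start asleep. Vertex $v$ wakes up in round $2t_v$, unless a
neighbor wakes it earlier. It records the round $T(v)$, adopts a \emph{center}
$c(v)$, and notifies its neighbors; see Algorithm~\ref{alg:wake}. A
\emph{cluster} consists of all the vertices with the same center.

\begin{algorithm}
\caption{Wake-Up, \emph{code for vertex $v$}}\label{alg:wake}
\begin{algorithmic}[1]
\State draw $t_v$
\For{rounds $r=0,1,\dots,2R-2$}
  \If{$v$ is asleep, and ($r=2t_v$ or $v$ received a message in round $r-1$)}
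    \State wake up, and set $T(v)\gets r$
    \State $c(v)\gets$ any identifier received in round $r-1$, or $v$ if there is none
    \State send $c(v)$ to all neighbors
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bfs}
For every vertex $v$, the minimum of $2t_w+\dist(w,v)$ over $w\in V$ equals
$T(v)$, and is attained at $w=c(v)$. Moreover, the cluster of $v$ contains a
path of length less than $2R$ from $c(v)$ to $v$.
\end{lemma}

\begin{proof}
Every vertex $w$ wakes up by round $2t_w$, and no vertex wakes up more than one
round after a neighbor. Hence $T(v)\le 2t_w+\dist(w,v)$ for all $w$. Now let
$w=c(v)$. This identifier was first sent by $w$ in round $2t_w$, and traveled
to $v$, one edge per round, through vertices that adopted it. Its route thus
lies in the cluster and has length $T(v)-2t_w<2R$. This length is at least
$\dist(w,v)$, so $T(v)\ge 2t_w+\dist(w,v)$.\qed
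\end{proof}

\begin{lemma}\label{lem:edge}
For every edge $(u,v)$, we have $\Pr[c(u)=c(v)]\ge 1-\eps$.
\end{lemma}

\begin{proof}
Call $w$ the \emph{winner} of a delay vector $t\in\{0,\dots,R-1\}^V$ if
\[
2t_w+\dist(w,y)<2t_x+\dist(x,y)
\qquad\text{for all $x\ne w$ and both $y\in\{u,v\}$.}
\]
A vector has at most one winner. If it has one, then $c(u)=c(v)$ by
Lemma~\ref{lem:bfs}.

Put $a_x=\min\{\dist(x,u),\dist(x,v)\}$. As $u$ and $v$ are adjacent,
$a_x\le\dist(x,y)\le a_x+1$ for $y\in\{u,v\}$. Let $P$ be the set of delay
vectors with no zero entry. For each $t\in P$, choose a vertex $w$ minimizing
$2t_w+a_w$, and obtain $\varphi(t)$ from $t$ by decreasing $t_w$ by one. Then
$w$ is the winner of $\varphi(t)$, because for $x\ne w$ and $y\in\{u,v\}$,
\[
2(t_w-1)+\dist(w,y)\;<\;2t_w+a_w\;\le\;2t_x+a_x\;\le\;2t_x+\dist(x,y).
\]
Therefore $\varphi$ is injective: we recover $t$ from $\varphi(t)$ by adding
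one to the delay of the winner. By~\eqref{eq:p}, the probability of the vector
$\varphi(t)$ is that of $t$ divided by $1+\beta$, and the union bound gives
$\Pr[P]\ge 1-np_0\ge 1-\beta$. We conclude that
\[
\Pr[c(u)=c(v)]\;\ge\;\Pr[\varphi(P)]\;=\;\frac{\Pr[P]}{1+\beta}
\;\ge\;\frac{1-\beta}{1+\beta}\;\ge\;1-2\beta ,
\]
and $2\beta=\eps$.\qed
\end{proof}

The two lemmas immediately give the guarantees of the decomposition.

\begin{theorem}\label{thm:decomposition}
Wake-Up takes $2R-1=O(\frac{\log n}{\eps})$ rounds in the $\CONGEST$ model.
Every cluster induces a connected subgraph of radius less than $2R$ around its
center, and every edge lies inside a cluster with probability at least
$1-\eps$.
\end{theorem}

\subsection{A Randomized $(1-\eps)$-Approximation for Bipartite Graphs}
The algorithm \emph{Parity Cut} runs Wake-Up, and lets each vertex $v$ output
$T(v)\bmod 2$.

\begin{theorem}\label{thm:bipartite}
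On a bipartite graph, Parity Cut takes $O(\frac{\log n}{\eps})$ rounds in the
$\CONGEST$ model, and cuts at least $(1-\eps)|E|$ edges in expectation.
\end{theorem}

\begin{proof}
Let $(u,v)$ be an edge with $c(u)=c(v)=w$. By Lemma~\ref{lem:bfs},
$T(u)-T(v)=\dist(w,u)-\dist(w,v)$. This number is odd since $G$ is bipartite,
so the edge is cut. The claim follows from Theorem~\ref{thm:decomposition} and
linearity of expectation.\qed
\end{proof}

The times $T(v)$ do not depend on the contents of the messages, so the centers
are needed only in the analysis. The same cut is thus computed without
identifiers, by the following rule: \emph{wake up in round $2t_v$ or one round
after a neighbor does, whichever comes first; send one bit to all neighbors;
output the parity of the current round.}

\subsection{A Randomized $(1-\eps)$-Approximation for General Graphs}
\label{sec:general}
The algorithm \emph{Cluster Cut} also begins with Wake-Up. The center of each
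cluster $C$ then collects the induced subgraph $G[C]$, finds a maximum cut
(or dicut) of it by exhaustive search, and tells the vertices of $C$ what to
output.

\begin{theorem}\label{thm:general}
For both Max-Cut and Max-Dicut, on any graph, Cluster Cut takes
$O(\frac{\log n}{\eps})$ rounds in the $\LOCAL$ model, and cuts at least
$(1-\eps)\OPT$ edges in expectation.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:decomposition}, collecting $G[C]$ and returning the answer
take $O(R)$ rounds, for all clusters in parallel. Fix an optimal solution
$S^*$, and let $E^*$ be the set of edges it cuts. In a cluster $C$, the
candidate $S^*\cap C$ cuts all edges of $E^*$ that lie inside $C$, and the
center does at least as well. Hence the expected size of the output is at least
\[
\sum_{(u,v)\in E^*}\Pr[c(u)=c(v)]\;\ge\;(1-\eps)|E^*|\;=\;(1-\eps)\OPT ,
\]
by Lemma~\ref{lem:edge}.\qed
\end{proof}

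Theorems~\ref{thm:bipartite} and~\ref{thm:general} establish parts (a) and (b)
of Theorem~\ref{thm:main}.

\end{document}
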